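# KRYLOV HYBRID PCA: A SHARP BOUNDARY FOR ORACLE ACCURACY UNDER BATCH EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch effects distort principal component analysis (PCA), and centering cannot remove them from observations whose batch is unknown. For a $p$-dimensional factor model with $m$ labeled and $n$ unlabeled observations, weighted hybrid PCA is known to match fully labeled oracle PCA when the batch effects are weak and nearly orthogonal to the loadings. We determine when both restrictions can be dropped. Over all bounded batch effects, the oracle error is attainable if and only if $\lim p/n\ge1$. The positive half is proved for Krylov hybrid PCA, which builds a small subspace from two covariance matrices and locates the factors in it with a vanishing fraction of the labels. For every aspect ratio, this estimator recovers the number of factors down to the oracle threshold, and it attains the oracle error under orthogonal batch effects of any fixed strength. In general its error is bounded through a matrix fixed point equation. A matching lower bound shows that no estimator has a better guarantee in terms of the within-population and between-population covariances.

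## 1 INTRODUCTION

PCA estimates the loading space of a factor model from the leading eigenvectors of a sample covariance matrix. When the sample comes from several batches, differences between the batch means compete with the factors for these eigenvectors. If only some of the batch labels are recorded, it is natural to ask how much accuracy must be lost.

We use the model of Anonymous (2027):

$$x_i=\mu_{g_i}+Uf_i+\sigma z_i,\qquad i=1,\dots,N. \tag{1}$$

The label $g_i\in\{1,\dots,K\}$ equals $k$ with probability $\pi_k>0$, and $U\in\mathbb R^{p\times r}$ has orthonormal columns. The scores $f_i$ have covariance $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$, with $\theta_1\ge\dots\ge\theta_r>0$. Labels are recorded for $m$ observations and missing for the other $n=N-m$. The target is $P_s=UU^\top$, and the between-population covariance is

$$\Sigma_\mu=\sum_k\pi_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top,\qquad \bar\mu=\sum_k\pi_k\mu_k .$$

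Our procedure is scale invariant, so we take $\sigma=1$. Write $y=\lim p/N$ and $\beta=\lim m/N$.

Oracle PCA centers all $N$ observations within their true batches. For $\theta_r>\sqrt y$, its limiting squared Frobenius error is

$$\mathcal E_{\rm or}=2\sum_{a=1}^r\{1-\kappa(\theta_a)\},\qquad \kappa(\lambda)=\frac{\lambda^2-y}{\lambda(\lambda+y)}\quad(\lambda>\sqrt y) \tag{2}$$

(Paul, 2007; Anonymous, 2027). We set $\kappa=0$ on $[0,\sqrt y]$.

Weighted hybrid PCA (Anonymous, 2027) diagonalizes $S_\alpha=\alpha S_{\rm lab}+(1-\alpha)S_{\rm mix}$. Here $S_{\rm lab}$ is the within-batch covariance of the labeled sample and $S_{\rm mix}$ is the covariance of the unlabeled sample. The weight is chosen from a safe set, on which the batch means create no outlying eigenvalue. The main theorem of that paper assumes $\|P_s\Sigma_\mu\|=o(1/\log p)$ and proves that the chosen weight is best among safe weights. It yields $\mathcal E_{\rm or}$ when $m/N$ is safe, which in the limit requires $(1-\beta)\|\Sigma_\mu\|\le\sqrt y$. Stronger batch effects push the weight toward one, and the benefit of the unlabeled sample disappears.

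Several recent papers treat neighboring problems. Li et al. (2026) remove mean-shift components whose directions are random, and hence nearly orthogonal to the loadings. Yoon et al. (2026) pool two spiked samples whose distinct directions are orthogonal to the shared subspace, and Baharav et al. (2025) optimize the weights in stacked singular value decompositions. Liu et al. (2026) allow nonorthogonal means in (1) and need no labels, but their signal strengths diverge. Like us, they project one part of the sample on a subspace computed from another. Seong et al. (2026) also improve on PCA by working in an enlarged subspace. Bayes risks in related models were found by Miolane (2017), Lelarge & Miolane (2019) and Behne & Reeves (2021). Our fixed point equation has the form of the state evolution of approximate message passing (AMP) with Gaussian priors (Bayati & Montanari, 2011; Montanari & Venkataramanan, 2021; Rossetti & Reeves, 2023). We use a linear AMP step in the proofs, but not in the estimator.

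We strengthen the theorem of Anonymous (2027) in three ways. First, the detection threshold becomes $\sqrt y$ for all bounded batch effects, with no safe set and no orthogonality. Second, optimality among safe weights is replaced by a sharp minimax statement over all estimators of rank $r$. Third, we find exactly when missing labels cost nothing relative to oracle PCA. If $\lim p/n\ge1$, our estimator is at least as accurate as oracle PCA for every bounded batch effect. If $\lim p/n<1$, no estimator has this property.

**Notation.** Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm. Remainders $o_p(1)$ are measured in this norm. A scalar added to a matrix stands for a multiple of the identity. We put $b_0=\beta$ and $b_1=1-\beta$, and abbreviate "with probability tending to one" to w.h.p.

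## 2 KRYLOV HYBRID PCA

Set aside $m'=\lceil m/\log m\rceil$ labeled observations, chosen independently of the data. Let $S_{\rm val}$ be their within-batch covariance. The training sample consists of the other $n_0=m-m'$ labeled observations and the $n_1=n$ unlabeled ones.

Let $X_0\in\mathbb R^{p\times n_0}$ contain the labeled training observations, centered within batches and divided by $\sqrt N$. Let $X_1\in\mathbb R^{p\times n_1}$ contain the unlabeled observations, centered at their mean and divided by $\sqrt N$. Write $G_j=X_jX_j^\top$.

**Algorithm 1** Krylov hybrid PCA

1. Form $G_0$, $G_1$, $S_{\rm val}$ and $\hat\sigma^2=\operatorname{tr}(S_{\rm lab})/p$.
2. Compute an orthonormal basis $R$ of the space $\mathcal K_t$ in (3), with $t=t_N=\lceil\frac14\log_2m\rceil$.
3. Let $\hat r$ be the number of eigenvalues of $R^\top S_{\rm val}R$ above $\hat\sigma^2(1+1/\log p)$.
4. Return $\hat P=\sum_{a\le\hat r}R\hat q_a\hat q_a^\top R^\top$, where the $\hat q_a$ are the leading orthonormal eigenvectors of $R^\top S_{\rm val}R$.

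The starting set $\mathcal V_t$ contains the $t$ leading eigenvectors of $G_0+G_1$. It also contains the differences $\bar x_k-\bar x$ between the batch means and the overall mean of the labeled training sample. Define

$$\mathcal K_t=\operatorname{span}\{G_{j_1}\cdots G_{j_l}v:\ 0\le l\le t,\ j_1,\dots,j_l\in\{0,1\},\ v\in\mathcal V_t\}. \tag{3}$$

This is a two-matrix version of a block Krylov space (see Musco & Musco, 2015). Its dimension is at most $(t+K)2^{t+1}$, which is $O(m^{1/4}\log m)$ at $t=t_N$. Batch directions are allowed to enter $\mathcal K_t$. They are rejected in step 3, because $S_{\rm val}$ contains no between-population variation.

## 3 THEORETICAL GUARANTEES

**Assumption 1.** *$p/N\to y\in(0,\infty)$ and $m/N\to\beta\in(0,1)$. The quantities $r,K,\pi_k,\Theta$ are fixed.*

**Assumption 2.** *The observations are i.i.d. from (1). Labels, scores, noise and the labeled index set are independent. The scores are centered, and the noise entries are i.i.d. with mean zero and variance one. Both have fixed laws with finite fourth moments.*

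**Assumption 3.** *$\|\Sigma_\mu\|=O(1)$ and $\theta_r>\sqrt y$.*

**Remark 1.** These conditions are weaker than those behind the error formulas of Anonymous (2027), whose thresholds are all at least $\sqrt y$. The value $\sqrt y$ cannot be lowered even with all labels. A weaker Gaussian spike in an unknown direction cannot be consistently distinguished from no spike (Onatski et al., 2013).

For $A_0,B\succeq0$, put $A_1=A_0+B$. For $Q\succeq0$, define

$$\begin{gathered}H_j(Q)=A_j^{1/2}\big(I+A_j^{1/2}QA_j^{1/2}\big)^{-1}A_j^{1/2},\\ F(Q)=A_1-b_0H_0(Q)-b_1H_1(Q),\qquad \mathcal T(Q)=F(Q)\{y+F(Q)\}^{-1}.\end{gathered} \tag{4}$$

By Lemma 1 in the Appendix, the sequence $Q_0=I$, $Q_{t+1}=\mathcal T(Q_t)$ decreases to a fixed point $Q_*$. Taking $A_0=U\Theta U^\top$ and $B=\Sigma_\mu$, set

$$\mathcal E_N=2\{r-\operatorname{tr}(U^\top Q_*U)\}.$$

The computation takes place in the range of $A_1$, which has dimension at most $r+K-1$.

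**Theorem 1.** *Under Assumptions 1–3, $\hat r=r$ w.h.p. and*

$$\|\hat P-P_s\|_F^2\le\mathcal E_N+o_p(1).$$

For the lower bound, we fix the geometry and leave only its orientation unknown. Let $J$ consist of the first $r$ columns of $I_d$. A *configuration* is a pair $(\Theta,B)$, where $B\succeq0$ is $d\times d$ and $J\Theta J^\top+B\succ0$. Its error is

$$\mathcal E=2\{r-\operatorname{tr}(J^\top Q_*J)\},$$

with $Q_*$ computed from $A_0=J\Theta J^\top$ and $B$. A *batch design* for $B$ is a finite distribution $\sum_k\pi_k\delta_{\nu_k}$ on $\mathbb R^d$ with mean zero and covariance $B$.

For $O\in\mathbb R^{p\times d}$ with orthonormal columns, let $\mathbb P_O$ denote model (1) with $U=OJ$, $\mu_k=O\nu_k$, and Gaussian scores and noise. In this model $\mathcal E_N=\mathcal E$. Finally, let $\lambda_{+,\alpha}$ be the right edge of the limiting spectral distribution of $S_\alpha$.

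**Theorem 2.** *Let Assumption 1 hold.*

*(i) For every configuration and every $\varepsilon>0$, there is a batch design such that*

$$\inf_{\tilde P}\sup_O\mathbb P_O\big\{\|\tilde P-P_s\|_F^2\ge\mathcal E-\varepsilon\big\}\to1 .$$

*The infimum is over all estimators with values in the orthogonal projectors of rank $r$. They may use the configuration and the design.*

*(ii) Let Assumptions 2 and 3 also hold. Let $\alpha\in[0,1]$ be any weight, possibly unsafe or data dependent, such that $\lambda_r(S_\alpha)\ge\lambda_{+,\alpha}+c$ w.h.p. for some $c>0$. If $\hat P_\alpha$ projects on the $r$ leading eigenvectors of $S_\alpha$, then*

$$\|\hat P-P_s\|_F^2\le\|\hat P_\alpha-P_s\|_F^2+o_p(1).$$

**Remark 2.** The separation in (ii) says that weighted hybrid PCA detects $r$ components, as it does in the setting of its error formulas. In (i), the number of batches depends on $\varepsilon$ but not on $N$. Thus $\mathcal E$ is the best possible bound that depends on the batches only through $\Sigma_\mu$. We do not claim optimality for each individual design. With a few well-separated batches, clustering may do better.

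We now compare with the oracle. Note that $p/n\to y/(1-\beta)$.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Under Assumptions 2 and 3, suppose that $\lim p/n\ge1$ or that $\|P_s\Sigma_\mu\|\to0$. Then*

$$\|\hat P-P_s\|_F^2\le\mathcal E_{\rm or}+o_p(1).$$

*If $\lim p/n\ge1$, then moreover $\mathcal E<\mathcal E_{\rm or}$ for every configuration with $\theta_r>\sqrt y$ and $BJ\ne0$.*

*(ii) Suppose that $\lim p/n<1$. For every $r\ge1$, there are a configuration with $\theta_r>\sqrt y$, a batch design and a constant $c>0$ such that*

$$\inf_{\tilde P}\sup_O\mathbb P_O\big\{\|\tilde P-P_s\|_F^2\ge\mathcal E_{\rm or}+c\big\}\to1,$$

*with the infimum as in Theorem 2.*

**Remark 3.** A batch shift that is not orthogonal to the loadings has two effects. It carries information about $U$, which oracle centering discards. It also contaminates the factor scores of the unlabeled observations. Theorem 3 shows that the first effect prevails in every such configuration exactly when $\lim p/n\ge1$.

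## 4 EXAMPLES

The values in this section come from the limiting formulas, not from simulation.

### 4.1 Orthogonal batch effects

Take $y=1$, $\beta=0.1$, $r=1$ and $\theta_1=4$. As the batch strength grows, the safe weights tend to one. The threshold of weighted hybrid PCA then tends to $\sqrt{10}$, and its error tends to $25/14\approx1.79$ out of a maximum of $2$. At every fixed batch strength, Krylov hybrid PCA has threshold $1$ and limiting error at most $1/2$.

### 4.2 Oblique batch effects

Take one factor $u$ of strength $\theta$, a unit vector $w\perp u$, and $\Sigma_\mu=\theta(u+w)(u+w)^\top$. The proof of Theorem 3 gives

$$\mathcal E-\mathcal E_{\rm or}=\frac{2y(1-\beta-y)}{\theta^2}+o(\theta^{-2}),\qquad\theta\to\infty. \tag{5}$$

The leading term changes sign at $\lim p/n=1$.

## 5 CONCLUSION

Bounded batch effects need not raise the detection threshold when a positive fraction of the labels is known. They need not raise the estimation error either, provided that they are orthogonal to the loadings or that $\lim p/n\ge1$. The last condition is sharp over all estimators. Our results are asymptotic. The finite-sample choice of $t$ and $m'$, and the optimal error for a prescribed small $K$, are not addressed here.

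## A PROOFS FOR KRYLOV HYBRID PCA

We use two facts from random matrix theory. Let $Z$ be $p\times N$ with i.i.d. standardized entries of finite fourth moment, and let $p/N\to y$.

* **(R1)** $\|Z\|/\sqrt N\to1+\sqrt y$ in probability (Yin et al., 1988).
* **(R2)** Let $D_N\succeq0$ be deterministic. Suppose that its spectral distribution converges and that $\|D_N\|$ converges to the right end of the limiting support. Then $\lambda_1(ZD_NZ^\top/N)$ converges in probability to the right edge of the limiting spectral distribution of $ZD_NZ^\top/N$ (Bai & Silverstein, 1998, corollary to Theorem 1.1).

**Lemma 1.** *Let $A_0,B\succeq0$.*

*(a) The map $\mathcal T$ is continuous and order preserving, $F(Q)\succeq b_0B$, and $0\preceq\mathcal T(Q)\prec I$. Hence $Q_t$ decreases to a fixed point $Q_*$.*

*(b) $Q_*\succeq\kappa(A_1)$.*

*(c) If $Q\succ0$ and $Q\succeq\mathcal T(Q)$, then $Q\succeq Q_*$.*

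*Proof of Lemma 1.* We have $H_j(Q)=\lim_{\epsilon\downarrow0}\{(A_j+\epsilon)^{-1}+Q\}^{-1}$. So $H_j$ is decreasing and convex in $Q$, with $H_j\preceq A_j$ and $H_0\preceq H_1$. Part (a) follows from

$$F=b_0B+\sum_jb_j(A_j-H_j),\qquad\mathcal T=I-y(y+F)^{-1}. \tag{6}$$

For (b), put $Q=\kappa(A_1)$. Then $F(Q)\succeq A_1-H_1(Q)=yQ(I-Q)^{-1}$, where the equality is checked on each eigenvalue of $A_1$. Thus $Q\preceq\mathcal T(Q)$. Since $Q\preceq I$, induction gives $Q\preceq Q_t$ for every $t$.

For (c), we use the classical argument for concave monotone maps (Krasnosel'skii, 1964). Let $s\in(0,1]$ be maximal with $Q\succeq sQ_*$, and put $F_*=F(Q_*)$. Concavity and $F(0)\succeq0$ give $F(sQ_*)\succeq sF_*$. Hence

$$Q\succeq\mathcal T(sQ_*)\succeq sF_*(y+sF_*)^{-1}.$$

If $s<1$, then $sx/(y+sx)>sx/(y+x)$ at each positive eigenvalue $x$ of $F_*$. So $Q\succeq s'Q_*$ for some $s'>s$, a contradiction. □

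**Reduction to a configuration.** It suffices to prove each assertion about $\hat P$ along a further subsequence of an arbitrary subsequence. Extend $U$ to $r+K$ orthonormal columns whose span contains every $\mu_k-\bar\mu$. The coordinates of these vectors are bounded, since $\pi_k\|\mu_k-\bar\mu\|^2\le\|\Sigma_\mu\|$. Pass to a subsequence along which they converge, and keep only the span of the limits and the first $r$ coordinate vectors. This gives a configuration, a batch design and matrices $O$ with orthonormal columns such that

$$U=OJ,\qquad\mu_k-\bar\mu=O\nu_k+o(1). \tag{7}$$

From now on, $A_j$, $Q_t$, $Q_*$ and $\mathcal E$ refer to this configuration.

For fixed $t\ge1$, the $t$-th iterate of (4) is continuous in $B$, uniformly over bounded sets and over the dimension. Since $\Sigma_\mu=OBO^\top+o(1)$, the $p$-dimensional iterate equals $OQ_tO^\top+o(1)$. It also dominates the $p$-dimensional fixed point. Letting $t\to\infty$ gives

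$$\mathcal E\le\liminf\mathcal E_N. \tag{8}$$

Write $B=\Lambda\Lambda^\top$, where $\Lambda$ has $q=\operatorname{rank}B$ columns. Then $\nu_k=\Lambda c_k$, where $c_{g_i}$ has mean zero and covariance $I_q$. Put $\Lambda_0=J\Theta^{1/2}$ and $\Lambda_1=(\Lambda_0,\Lambda)$, so that $A_j=\Lambda_j\Lambda_j^\top$.

The standardized scores are $v_i=\Theta^{-1/2}f_i$ in sample $0$ and $v_i=(\Theta^{-1/2}f_i,c_{g_i})$ in sample $1$. Let $V_j$ have rows $v_i^\top/\sqrt{n_j}$, and let $C$ have rows $c_{g_i}^\top/\sqrt{n_0}$ over sample $0$. Let $Z_j$ be the noise matrix of sample $j$, and let $\Pi_j$ be the projector removed by centering. The law of large numbers gives $\Pi_jV_j=o_p(1)$, so

$$X_j=\sqrt{b_j}\,O\Lambda_jV_j^\top+N^{-1/2}Z_j(I-\Pi_j)+o_p(1). \tag{9}$$

By (R1), $\|X_j\|\le\|\Lambda_j\|+1+\sqrt y+o_p(1)$.

**A limiting model.** We represent the noise by creation and annihilation operators, as in Voiculescu (1991). Real Hilbert spaces $\mathcal H,\mathcal H_0,\mathcal H_1$ are defined through orthonormal bases of symbols:

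* The initial symbols of $\mathcal H$ are the $d$ columns of $\mathsf o$ and the $q$ columns of $\mathsf e$.
* The initial symbols of $\mathcal H_j$ are the columns of $\mathsf v_j$, one for each column of $V_j$.
* Each symbol $h$ of $\mathcal H$ generates a new symbol $\rho_jh$ of $\mathcal H_j$. Each symbol $u$ of $\mathcal H_j$ generates a new symbol $\ell_ju$ of $\mathcal H$.

Thus $\mathsf o,\mathsf e,\ell_0,\ell_1$ are isometries with mutually orthogonal ranges, and so are $\mathsf v_j,\rho_j$. A vector is *finite* if it involves finitely many symbols. Define

$$\mathsf C_j=\mathsf v_j\Lambda_j^\top\mathsf o^*+\rho_j,\qquad\mathsf D_j=\sqrt{b_j}\,\mathsf o\Lambda_j\mathsf v_j^*+\sqrt y\,\ell_j,\qquad\mathsf m=\sqrt{b_0}\,\mathsf o\Lambda+\sqrt y\,\mathsf e,$$

$$\mathsf X_j=\mathsf D_j+\sqrt{b_j}\,\rho_j^*,\qquad\text{so that}\qquad\mathsf X_j^*=\sqrt{b_j}\,\mathsf C_j+\sqrt y\,\ell_j^*. \tag{10}$$

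These objects do not depend on the batch design or on the laws of the scores and noise.

**Lemma 2.** *Assume (7) and Assumptions 1 and 2, with $n_0=m-m'$ or $n_0=m$. The matrix $O$ may be random if it is independent of all other variables. There are random linear maps $\iota$ from the finite vectors of $\mathcal H$ and $\mathcal H_j$ to $\mathbb R^p$ and $\mathbb R^{n_j}$ with the following properties. For fixed finite vectors, the inner products of the images converge in probability to the inner products of the vectors, and*

$$X_j\iota u=\iota\mathsf X_ju+o_p(1),\qquad X_j^\top\iota h=\iota\mathsf X_j^*h+o_p(1).$$

*Moreover,*

$$\iota\mathsf o=O,\quad\iota\mathsf v_j=V_j,\quad\iota\mathsf e=\frac{Z_0C}{\sqrt p},\quad\iota\ell_j\mathsf v_j=\frac{Z_jV_j}{\sqrt p},\quad\iota\rho_j\mathsf o=\frac{Z_j^\top O}{\sqrt{n_j}}.$$

*Proof of Lemma 2.* We expand in self-avoiding paths, a special case of the diagrams of Jones & Pesenti (2024). Consider three vertex classes $*,0,1$, formed by the $n_*=p$ coordinates and the two samples, and put $b_*=y$. The edge between a coordinate and an observation carries the corresponding noise entry.

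The *roots* are the columns of $O,V_0,V_1$, together with the following *centering roots*: the vectors $a_k=(1_{\{g_i=k\}})_i/\sqrt{n_0\pi_k}$ in class $0$, and the constant unit vector in class $1$. The roots are independent of the noise. Within each class they are asymptotically orthonormal. We condition on them.

Let $w=(s_0,\dots,s_l)$ be a sequence of classes in which $*$ alternates with elements of $\{0,1\}$. For a root $a$ of class $s_0$, define

$$\xi_{a,w}(i)=(n_{s_1}\cdots n_{s_l})^{-1/2}\sum a(i_0)z_{i_0i_1}\cdots z_{i_{l-1}i_l}.$$

The sum is over distinct vertices $i_0,\dots,i_l$ of the prescribed classes, with $i_l=i$. Let $Y_{s's}$ be $N^{-1/2}$ times the noise matrix from class $s$ to an adjacent class $s'$. Let $w^-$ be $w$ without its last entry. We claim that

$$Y_{s's_l}\xi_{a,w}=\sqrt{b_{s'}}\,\xi_{a,ws'}+1_{\{l\ge1,\,s'=s_{l-1}\}}\sqrt{b_{s_l}}\,\xi_{a,w^-}+o_p(1). \tag{11}$$

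Multiplication by $Y_{s's_l}$ appends a vertex $i_{l+1}$ to each path. There are three cases.

* If $i_{l+1}$ is new, we obtain $\sqrt{n_{s'}/N}\,\xi_{a,ws'}$.
* If $i_{l+1}=i_{l-1}$, write the squared entry as $1+(z_{i_{l-1}i_l}^2-1)$. The constant gives $(n_{s_l}-O(1))(Nn_{s_l})^{-1/2}\xi_{a,w^-}$, where the $O(1)$ depends only on $w$. The centered part is a first remainder.
* Otherwise the new edge closes a cycle. These terms form a second remainder.

In either remainder, each term is $O(N^{-(l+1)/2})a(i_0)$ times a product, over distinct edges, of independent centered variables of bounded variance. Terms with different edge sets are uncorrelated. Each edge set occurs boundedly many times, and there are $O(N^l)$ walks from each $i_0$. So each remainder has expected squared norm $O(\|a\|^2/N)$. The same counting gives $\mathbb E\|\xi_{a,w}\|^2=O(\|a\|^2)$, and (11) follows.

If $l\ge1$ and $a'$ is a root of class $s_l$, there are $O(N^{l-1})$ paths with given ends. Hence $\mathbb E\langle a',\xi_{a,w}\rangle^2=O(\|a\|^2\|a'\|^2/N)$.

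Now regard the pairs $(a,w)$ as orthonormal symbols, and define operators $\mathsf Y_{s's}$ on them by (11) without its remainder. Then $\mathsf Y_{s's}^*=\mathsf Y_{ss'}$. We show by induction on the length of $w$ that $\langle\xi_{a,w},\xi_{a',w'}\rangle$ converges to the inner product of the symbols, for all $(a',w')$. The case of a root was just treated. For the inductive step, solve (11) for $\xi_{a,ws'}$, move $Y_{s's_l}$ to the other side of the inner product, and apply (11) there. The symbols satisfy the same identities exactly, which completes the induction.

It follows that $I-\Pi_j$ annihilates the centering roots and fixes every other $\xi_{a,w}$ of class $j$, up to $o_p(1)$. Identify $\rho_j$ with appending $j$, identify $\ell_j$ with appending $*$, and set

$$\mathsf e=\sum_k\sqrt{\pi_k}\,\big(a_k,(0,*)\big)\,c_k^\top .$$

The columns of $\mathsf e$ are orthonormal. Let $\iota$ send $(a,w)$ to $\xi_{a,w}$. When (11) is applied to $\iota\mathsf e$, the backward term consists of centering roots and is removed by $I-\Pi_0$. This agrees with $\ell_0^*\mathsf e=0$. Now (9) and (11) give the operators in (10). □

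The next lemma is one step of linear AMP in the limiting model.

**Lemma 3.** *Let $\mathsf h:\mathbb R^d\to\mathcal H$ satisfy $\mathsf o^*\mathsf h=\mathsf h^*\mathsf h=Q$. Define*

$$\mathsf g_j=\mathsf C_j\mathsf h\Lambda_j(I+\Lambda_j^\top Q\Lambda_j)^{-1},\qquad\mathsf h^+=\Big(\sum_j\sqrt{b_j}\,\mathsf D_j\mathsf g_j\Lambda_j^\top+\sqrt{b_0}\,\mathsf m\Lambda^\top\Big)\{y+F(Q)\}^{-1}.$$

*Then $\mathsf o^*\mathsf h^+=(\mathsf h^+)^*\mathsf h^+=\mathcal T(Q)$.*

*Proof of Lemma 3.* We have $\mathsf g_j\Lambda_j^\top=\mathsf C_j\mathsf hH_j$ and $(I+A_jQ)H_j=A_j$. By (6), the bracket in the definition of $\mathsf h^+$ equals

$$\mathsf oF+\sqrt y\Big(\sum_j\sqrt{b_j}\,\ell_j\mathsf C_j\mathsf hH_j+\sqrt{b_0}\,\mathsf e\Lambda^\top\Big).$$

The Gram matrix of $\mathsf C_j\mathsf hH_j$ is $H_j(Q+QA_jQ)H_j=A_j-H_j$. The summands have orthogonal ranges, so the Gram matrix of the whole expression is $F^2+yF$. Both claims follow. □

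*Proof of Theorem 1.* Call $h\in\mathcal H$ *reachable* if, for every $\varepsilon>0$, there are a finite $h'$ and a fixed $t$ such that $\|h-h'\|\le\varepsilon$ and $\operatorname{dist}(\iota h',\mathcal K_t)\le\varepsilon$ w.h.p. The reachable vectors form a closed subspace $\mathcal R$. Since $G_j\mathcal K_t\subset\mathcal K_{t+1}$, Lemma 2 shows that $\mathcal R$ is invariant under $\mathsf X_j\mathsf X_j^*$.

Let $\mathcal R_j$ be the closure of $\mathsf X_j^*\mathcal R$, so that $\mathsf X_j\mathcal R_j\subset\mathcal R$. Define the closed subspace

$$\mathcal G=\{h\in\mathcal R:\ \ell_j^*h\in\mathcal R_j\text{ for }j=0,1\}.$$

*Step 1: $\mathcal G$ is invariant under $\mathsf D_j\mathsf C_j$.* If $h\in\mathcal G$, then (10) gives $\mathsf C_jh\in\mathcal R_j$. Hence

$$\mathsf D_j\mathsf C_jh=\mathsf X_j\mathsf C_jh-\sqrt{b_j}\,h\in\mathcal R,\qquad \ell_i^*\mathsf D_j\mathsf C_jh=1_{\{i=j\}}\sqrt y\,\mathsf C_jh\in\mathcal R_i .$$

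*Step 2: $\mathcal G$ contains the columns of $\mathsf m$.* Let $M=(Nn_0)^{-1/2}\sum_i(x_i-\bar x)c_{g_i}^\top$, summed over sample $0$. Its columns lie in the span of the $\bar x_k-\bar x$. By the law of large numbers and (R1),

$$M=\sqrt{b_0}\,O\Lambda+N^{-1/2}Z_0C+o_p(1)=\iota\mathsf m+o_p(1).$$

So the columns of $\mathsf m$ are reachable. Also $\ell_j^*\mathsf m=0$.

*Step 3: $\mathcal G$ contains the outlying eigenvectors.* Put $\bar A=b_0A_0+b_1A_1=A_0+b_1B\succ0$. Let $\bar Ax=\lambda x$ with $\lambda>\sqrt y$. The operator $\sum_j\sqrt{b_j}\,\ell_j\rho_j$ is an isometry, so the contraction principle gives a solution of

$$h=\mathsf ox+\frac{\sqrt y}{\lambda}\sum_j\sqrt{b_j}\,\ell_j(\mathsf v_j\Lambda_j^\top x+\rho_jh).$$

This solution satisfies

$$\mathsf o^*h=x,\qquad\ell_j^*h=\frac{\sqrt{yb_j}}{\lambda}\,\mathsf C_jh,\qquad\sum_j\sqrt{b_j}\,\mathsf D_j\mathsf C_jh=\lambda h .$$

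Therefore

$$\mathsf X_j^*h=\sqrt{b_j}\,(1+y/\lambda)\,\mathsf C_jh,\qquad\sum_j\mathsf X_j\mathsf X_j^*h=\lambda'h,$$

where $\lambda'=(1+\lambda)(1+y/\lambda)>(1+\sqrt y)^2$.

Let $h'$ be finite and within $\varepsilon$ of $h$. By Lemma 2, $\|(G_0+G_1-\lambda')\iota h'\|=O(\varepsilon)$ w.h.p. By (9) and (R1), $\lambda_{d+1}(G_0+G_1)\le(1+\sqrt y)^2+o_p(1)$. So $\iota h'$ lies within $O(\varepsilon)$ of the span of the $d$ leading eigenvectors w.h.p., and $h\in\mathcal R$. Since $\ell_j^*h$ is a multiple of $\mathsf X_j^*h$, we have $h\in\mathcal G$.

*Step 4: the overlap.* Let $\mathsf h$ be the columnwise projection of $\mathsf o$ on $\mathcal G$, and put $Q=\mathsf o^*\mathsf h=\mathsf h^*\mathsf h$. By Steps 1 and 2, the columns of $\mathsf h^+$ lie in $\mathcal G$. Thus $\mathsf h^*\mathsf h^+=\mathsf o^*\mathsf h^+$, and Lemma 3 gives

$$0\preceq(\mathsf h-\mathsf h^+)^*(\mathsf h-\mathsf h^+)=Q-\mathcal T(Q).$$

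Suppose that $Qx=0$. Then $F(Q)x=0$, so $Bx=0$. Also $\mathsf ox\perp\mathcal G$. By Step 3, $x$ is therefore orthogonal to all eigenvectors of $\bar A$ with eigenvalue above $\sqrt y$. Consequently,

$$\theta_r\,x^\top\bar Ax=\theta_r\,x^\top A_0x\le\|A_0x\|^2=\|\bar Ax\|^2\le\sqrt y\,x^\top\bar Ax,$$

which forces $x=0$. Hence $Q\succ0$, and Lemma 1(c) yields $Q\succeq Q_*$.

For each $x\in\mathbb R^d$, the vector $\mathsf hx$ is reachable. Since $t_N\to\infty$,

$$\operatorname{dist}(Ox,\mathcal K_{t_N})^2\le\|\mathsf ox-\mathsf hx\|^2+o_p(1)=x^\top(I-Q)x+o_p(1).$$

As $d$ is fixed, a finite net argument gives

$$U^\top RR^\top U\succeq J^\top Q_*J-o_p(1). \tag{12}$$

Moreover $J^\top Q_*J\succ0$. Indeed, a unit vector $x$ in the range of $J$ has $x^\top A_1x>\sqrt y$. So $x^\top\kappa(A_1)x>0$, and Lemma 1(b) applies.

*Step 5: validation.* Condition on the training sample, and let $D=O(m^{1/4}\log m)$ be the number of columns of $R$. The coordinates of $R^\top(Uf_i+z_i)$ have uniformly bounded fourth moments. Their empirical second moment matrix over the validation sample therefore has mean squared Frobenius error $O(D^2/m')$. Centering subtracts a positive semidefinite matrix of expected trace $O(D/m')$. Thus

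$$R^\top S_{\rm val}R=I+R^\top U\Theta U^\top R+o_p(1/\log p).$$

Similarly, $\|Uf_i+z_i\|^2/p$ has mean $1+O(1/p)$ and bounded variance, so $\hat\sigma^2=1+O_p(m^{-1/2})$.

By (12), w.h.p. the matrix $R^\top U\Theta U^\top R$ has $r$ eigenvalues bounded away from zero, and its other eigenvalues vanish. Hence $\hat r=r$ w.h.p. By the Davis–Kahan theorem, $\hat P$ is within $o_p(1)$ of the projector on the range of $RR^\top U$. That projector maps $U$ to $RR^\top U$. Therefore

$$\|\hat P-P_s\|_F^2=2\{r-\operatorname{tr}(U^\top RR^\top U)\}+o_p(1)\le\mathcal E+o_p(1). \tag{13}$$

Together with (8), this proves the theorem. □

**Lemma 4.** *Fix a configuration and $\varepsilon>0$. There is a batch design with the following property. If $O$ is Haar distributed and the data follow $\mathbb P_O$, then every sequence of data-dependent orthogonal projectors $\tilde P$ of rank at most $d$ satisfies*

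$$\operatorname{tr}(U^\top\tilde PU)\le\operatorname{tr}(J^\top Q_*J)+\varepsilon\quad\text{w.h.p.}$$

*Proof of Lemma 4.* We start the iteration of Lemma 3 at the truth, and show that every statistic has nearly the same inner product with each iterate as with the truth.

Take $n_0=m$. In design number $L$, let $c_{g_i}$ have $q$ independent standardized $\operatorname{Binomial}(L,1/2)$ coordinates, so that $K=(L+1)^q$. For a finite vector $h$ in any of the three spaces, let $[h]_L$ be the infimum of all $\eta>0$ such that

$$\mathbb P\{|\langle\hat a,\iota h\rangle|>\eta\}\to0\quad\text{for every sequence of statistics }\hat a\text{ with }\|\hat a\|\le1 .$$

This is a seminorm. Write $\mathsf a\equiv\mathsf a'$ if the seminorm of every column of $\mathsf a-\mathsf a'$ tends to zero as $L\to\infty$.

The relation $\equiv$ is preserved by sums and by right multiplication by fixed matrices. By Lemma 2, it is also preserved by $\mathsf X_j$ and $\mathsf X_j^*$, because $X_j$ is a statistic whose norm is w.h.p. below a constant independent of $L$.

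*Step 1: the scores.* We show that $\rho_j\mathsf o\Lambda_j\equiv\mathsf v_j$, or equivalently

$$b_j^{-1/2}\mathsf X_j^*\mathsf o\Lambda_j=\mathsf C_j\mathsf o\Lambda_j\equiv\mathsf v_j(I+\Lambda_j^\top\Lambda_j). \tag{14}$$

The rows of $\iota(\mathsf v_j-\rho_j\mathsf o\Lambda_j)$ are $\zeta_i^\top/\sqrt{n_j}$, where $\zeta_i=v_i-\Lambda_j^\top O^\top z_i$. Given $O$ and the data, the $\zeta_i$ are independent. Let $\bar\zeta_i$ be their conditional means.

The conditional second moment of $n_j^{-1/2}\sum_i\hat a_i(\zeta_i-\bar\zeta_i)$ is at most $n_j^{-1}\max_i\mathbb E(\|\zeta_i\|^2\mid O,\text{data})$. This is $o_p(1)$, since the $\zeta_i$ have bounded fourth moments. By the Cauchy–Schwarz inequality and the law of large numbers, the seminorm of each column is therefore at most $(\mathbb E\|\bar\zeta_i\|^2)^{1/2}$.

If $v_i$ is Gaussian, then given $O$ the vectors $\zeta_i$ and $O\Lambda_jv_i+z_i$ are jointly Gaussian and uncorrelated. So $\bar\zeta_i=0$, which settles $j=0$.

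For $j=1$, put $s_i=O^\top x_i=\Lambda_1v_i+O^\top z_i$, whose law does not depend on $N$. Then $\bar\zeta_i=\psi_L(s_i)$, where

$$\psi_L(s)=(I+\Lambda_1^\top\Lambda_1)\frac{\mathbb E\,v\,\varphi(s-\Lambda_1v)}{\mathbb E\,\varphi(s-\Lambda_1v)}-\Lambda_1^\top s$$

and $\varphi$ is the standard normal density on $\mathbb R^d$. As $L\to\infty$, the score $v$ converges in law to a standard normal vector, with bounded fourth moments. So $\psi_L$ converges pointwise to its Gaussian counterpart, which is zero. The laws of $s_i$ are tight and have uniformly bounded densities, so $\psi_L(s_i)\to0$ in probability. The fourth moments of $\psi_L(s_i)$ are bounded by Jensen's inequality, so the convergence also holds in mean square. This proves (14).

*Step 2: the loadings.* We show that

$$\mathsf w:=\sum_j\sqrt{b_j}\,\mathsf X_j\mathsf v_j\Lambda_j^\top+\sqrt{b_0}\,\mathsf m\Lambda^\top\equiv\mathsf o(y+A_1). \tag{15}$$

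By (10),

$$\mathsf w=\mathsf oA_1+\sqrt y\Big(\sum_j\sqrt{b_j}\,\ell_j\mathsf v_j\Lambda_j^\top+\sqrt{b_0}\,\mathsf e\Lambda^\top\Big).$$

Hence $\mathsf o^*\mathsf w=A_1$ and $\mathsf w^*\mathsf w=A_1^2+yA_1\succ0$. Lemma 2 and the law of large numbers give

$$W:=\frac1N\sum_{i=1}^Nx_i(Jf_i+\nu_{g_i})^\top=\iota\mathsf w+o_p(1).$$

Let $\Pi_W$ project on the range of $W$. Then

$$\Pi_WO=W(W^\top W)^{-1}W^\top O=\iota\mathsf w(y+A_1)^{-1}+o_p(1).$$

Condition on the data, all scores and all labels. The density of $O$ with respect to Haar measure is then proportional to $\exp\{N\operatorname{tr}(O^\top W)\}$. This law is invariant under orthogonal maps that fix the columns of $W$. So every statistic with $\|\hat a\|\le1$ satisfies

$$\mathbb E\|\hat a^\top(I-\Pi_W)O\|^2\le d/(p-d).$$

This proves (15).

*Step 3: induction.* Let $\mathsf h_0=\mathsf o$ and $\mathsf h_{t+1}=\mathsf h_t^+$, and let $\mathsf g_{j,t}$ be the corresponding matrices in Lemma 3. All their columns are finite, and $\mathsf h_t^*\mathsf h_t=Q_t$. We claim that

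$$\mathsf h_t\equiv\mathsf o,\qquad\mathsf g_{j,t}\equiv\mathsf v_j\qquad\text{for every }t.$$

For $t=0$ this follows from (14). Suppose that it holds at $t$. Since $\rho_j^*\mathsf g_{j,t}\Lambda_j^\top=\mathsf h_tH_j(Q_t)$, equations (10) and (15) give

$$\begin{aligned}\mathsf h_{t+1}\{y+F(Q_t)\}&=\sum_j\sqrt{b_j}\,\mathsf X_j\mathsf g_{j,t}\Lambda_j^\top+\sqrt{b_0}\,\mathsf m\Lambda^\top-\mathsf h_t\sum_jb_jH_j(Q_t)\\&\equiv\mathsf o\Big\{y+A_1-\sum_jb_jH_j(Q_t)\Big\}=\mathsf o\{y+F(Q_t)\}.\end{aligned}$$

Thus $\mathsf h_{t+1}\equiv\mathsf o$. Next, $\sqrt{y/b_j}\,\ell_j^*\mathsf h_{t+1}=\mathsf g_{j,t}\Lambda_j^\top(I-Q_{t+1})$. By (10) and (14),

$$\begin{aligned}\mathsf C_j\mathsf h_{t+1}\Lambda_j&=b_j^{-1/2}\mathsf X_j^*\mathsf h_{t+1}\Lambda_j-\mathsf g_{j,t}\Lambda_j^\top(I-Q_{t+1})\Lambda_j\\&\equiv\mathsf v_j(I+\Lambda_j^\top Q_{t+1}\Lambda_j).\end{aligned}$$

Hence $\mathsf g_{j,t+1}\equiv\mathsf v_j$, and the claim follows.

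Let $\delta_{t,L}$ be the largest seminorm of a column of $\mathsf o-\mathsf h_t$. Apply the definition of the seminorm to an orthonormal basis of the range of $\tilde P$. This gives

$$\|\tilde PU\|_F\le\|\iota\mathsf h_tJ\|_F+\|\tilde P\,\iota(\mathsf o-\mathsf h_t)J\|_F\le\{\operatorname{tr}(J^\top Q_tJ)\}^{1/2}+d\,\delta_{t,L}+o_p(1).$$

Choose first $t$ and then $L$ large. Neither choice depends on $\tilde P$. □

*Proof of Theorem 2.* For a projector of rank $r$, we have $\|\tilde P-P_s\|_F^2=2\{r-\operatorname{tr}(U^\top\tilde PU)\}$. The supremum over $O$ is at least the Haar average. Since Lemma 4 holds for every sequence of estimators, part (i) follows.

For (ii), work along a subsequence satisfying (7), and take $n_0=m$ in Lemma 2. Then

$$S_\alpha=\frac{\alpha N}{m}X_0X_0^\top+\frac{(1-\alpha)N}{n}X_1X_1^\top,\qquad\text{and we put}\qquad\mathsf S_\alpha=\frac{\alpha}{b_0}\mathsf X_0\mathsf X_0^*+\frac{1-\alpha}{b_1}\mathsf X_1\mathsf X_1^* .$$

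Let $\phi:\mathbb R\to[0,1]$ be continuous, equal to zero on $(-\infty,c/2]$ and to one on $[c,\infty)$. Uniformly in $\alpha\in[0,1]$,

$$\operatorname{tr}\{U^\top\phi(S_\alpha-\lambda_{+,\alpha})U\}\xrightarrow{P}\omega(\alpha):=\operatorname{tr}\{J^\top\mathsf o^*\phi(\mathsf S_\alpha-\lambda_{+,\alpha})\mathsf oJ\}. \tag{16}$$

To see this, first replace $\phi$ by a polynomial. The left side is then a combination, with bounded coefficients, of finitely many inner products covered by Lemma 2. The spectra are bounded w.h.p., so uniform polynomial approximation gives (16).

The function $\omega$ depends on the model only through the configuration and $(y,\beta)$. We may therefore evaluate it, for each fixed $\alpha$, in the model of Lemma 4. On the orthogonal complement of the range of $O$, the quadratic form of $S_\alpha$ is at most that of $\alpha Z_0Z_0^\top/m+(1-\alpha)Z_1Z_1^\top/n$. By (R2), the statistic $\phi(S_\alpha-\lambda_{+,\alpha})$ has rank at most $d$ w.h.p. It is dominated by the projector on its range. Lemma 4, with $\varepsilon$ arbitrary, now gives $\omega(\alpha)\le\operatorname{tr}(J^\top Q_*J)$.

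In the original model, $\hat P_\alpha\preceq\phi(S_\alpha-\lambda_{+,\alpha})$ w.h.p. Hence $\|\hat P_\alpha-P_s\|_F^2\ge\mathcal E-o_p(1)$ by (16), and (13) completes the proof. □

*Proof of Theorem 3.* Put $T=J^\top Q_*J$. By Lemma 1(a) and Step 4 of the proof of Theorem 1, $0\prec T\prec I$. In view of (13), part (i) reduces to comparing $\operatorname{tr}T$ with $\operatorname{tr}\kappa(\Theta)$.

If $\|P_s\Sigma_\mu\|\to0$, then $BJ=0$, and Lemma 1(b) gives $T\succeq\kappa(\Theta)$. For the rest of (i), assume $y\ge b_1$.

For every $\lambda>0$,

$$\kappa(\lambda)\ge1-\frac1\lambda+\frac{1-y}{\lambda+y},\qquad\text{with equality for }\lambda\ge\sqrt y. \tag{17}$$

By Lemma 1(b), it follows that $H_1(Q_*)=(A_1^{-1}+Q_*)^{-1}\preceq(A_1+y)(A_1+1)^{-1}$. Also $H_0(Q_*)=J(\Theta^{-1}+T)^{-1}J^\top$. The fixed point equation $y(I-Q_*)^{-1}=y+F(Q_*)$ therefore gives

$$y(I-Q_*)^{-1}+b_0J(\Theta^{-1}+T)^{-1}J^\top\succeq\chi(A_1),\qquad\chi(\lambda)=y-b_1+\lambda+\frac{b_1(1-y)}{1+\lambda}.$$

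The function $\chi$ is increasing on $[0,\infty)$, and $\chi(0)=yb_0>0$.

For $M\succ0$, let $\mathcal S(M)=(J^\top M^{-1}J)^{-1}$. This Schur complement, or shorted operator (Anderson & Trapp, 1975), is order preserving. It satisfies $\mathcal S(M+JEJ^\top)=\mathcal S(M)+E$ for $E\succeq0$. Applying it to the last inequality yields

$$y(I-T)^{-1}+b_0(\Theta^{-1}+T)^{-1}\succeq\mathcal S(\chi(A_1)). \tag{18}$$

Direct substitution shows that

$$\frac{y}{1-\kappa(\vartheta)}+\frac{b_0}{\vartheta^{-1}+\kappa(\vartheta)}=\chi(\vartheta),\qquad\vartheta>\sqrt y. \tag{19}$$

*Case $b_1\le y<1$.* Let $w_1,\dots,w_r$ be orthonormal eigenvectors of $T$. Fix one of them, $w$, with eigenvalue $\tau$, and put $\vartheta=w^\top\Theta w>\sqrt y$. In this case $\chi$ is convex. Its tangent line $a_0+a_1\lambda$ at $\vartheta$ has $a_1>0$ and

$$a_0=y-b_1+b_1(1-y)\frac{1+2\vartheta}{(1+\vartheta)^2}>0 .$$

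This is where $y\ge b_1$ is used. Since $\chi(A_1)\succeq a_0+a_1A_1$, we have $\mathcal S(\chi(A_1))\succeq a_1\Theta+\mathcal S(a_0+a_1B)$. By the Cauchy–Schwarz inequality,

$$w^\top\mathcal S(a_0+a_1B)w\ge\{w^\top J^\top(a_0+a_1B)^{-1}Jw\}^{-1}\ge a_0 .$$

The last inequality is strict if $BJw\ne0$. On the other side of (18), restricting $w'$ to multiples of $w$ gives

$$w^\top(\Theta^{-1}+T)^{-1}w=\min_{w'}\big\{w'^\top\Theta w'+(w-w')^\top T^{-1}(w-w')\big\}\le\frac1{\vartheta^{-1}+\tau}.$$

Thus (18) implies

$$\Psi(\tau):=\frac y{1-\tau}+\frac{b_0}{\vartheta^{-1}+\tau}\ge\chi(\vartheta),$$

with strict inequality if $BJw\ne0$.

The function $\Psi$ is convex on $[0,1)$, and $\Psi(\kappa(\vartheta))=\chi(\vartheta)$ by (19). Moreover,

$$\chi(\vartheta)-\Psi(0)=b_1\frac{\vartheta^2-y}{1+\vartheta}>0 .$$

So $\Psi<\chi(\vartheta)$ on $[0,\kappa(\vartheta))$. Hence $\tau\ge\kappa(\vartheta)$, with strict inequality if $BJw\ne0$.

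On $(\sqrt y,\infty)$ we have $\kappa''(\lambda)=-2\lambda^{-3}+2(1-y)(\lambda+y)^{-3}<0$. Jensen's inequality gives

$$\operatorname{tr}T\ge\sum_i\kappa(w_i^\top\Theta w_i)\ge\sum_iw_i^\top\kappa(\Theta)w_i=\operatorname{tr}\kappa(\Theta).$$

The first inequality is strict if $BJ\ne0$.

*Case $y\ge1$.* For $s>0$ we have $J^\top(A_1+s)^{-1}J\preceq(\Theta+s)^{-1}$, and this extends to $s=0$ by continuity. Lemma 1(b) and (17) therefore give $T\succeq\kappa(\Theta)$.

Suppose that the traces are equal, so that $T=\kappa(\Theta)$. By (19), the left side of (18) is then $\chi(\Theta)$. Put $M=\chi(A_0)\succ0$. Since $y\ge1$, we have $\chi(A_1)\succeq M+B$. So (18) yields $J^\top(M+B)^{-1}J\succeq J^\top M^{-1}J$. The positive semidefinite matrix

$$M^{-1}-(M+B)^{-1}=(M+B)^{-1}BM^{-1}$$

must therefore annihilate $J$. As $M^{-1}J=J\chi(\Theta)^{-1}$, we obtain $BJ=0$. This completes part (i).

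For (ii), take $d=r+1$, $\theta_1=\theta$ and $B=\theta(e_1+e_d)(e_1+e_d)^\top$. Fix the other strengths above $\sqrt y$. The recursion (4) splits into one $2\times2$ block and $r-1$ scalar blocks. In each scalar block, $\kappa(\theta_a)$ is a positive fixed point, so it equals $Q_*$ by Lemma 1(b) and (c).

In the $2\times2$ block,

$$A_1=\theta\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad A_1^{-1}e_1=\theta^{-1}(1,-1)^\top .$$

As $\theta\to\infty$, Lemma 1(b) gives $Q_*\to I$. Hence $H_1(Q_*)\to I$ and $H_0(Q_*)\to e_1e_1^\top$, and

$$y(I-Q_*)^{-1}=A_1+(y-b_1)I-b_0e_1e_1^\top+o(1).$$

Inverting this relation and expanding (2), we find

$$\frac{1-(Q_*)_{11}}y=\frac1\theta+\frac{2(b_1-y)+b_0}{\theta^2}+o(\theta^{-2}),\qquad\frac{1-\kappa(\theta)}y=\frac1\theta+\frac{1-y}{\theta^2}+o(\theta^{-2}).$$

The difference is $(b_1-y)\theta^{-2}+o(\theta^{-2})$, which proves (5).

If $y<b_1$, fix $\theta$ so large that $\mathcal E>\mathcal E_{\rm or}$. Theorem 2(i), applied with $\varepsilon=c=(\mathcal E-\mathcal E_{\rm or})/2$, proves (ii). □
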